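# A SHORT PROOF THAT CORE ALLOCATIONS OF SIMPLE NETWORK GAMES ARE DUAL PRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A directed network is called simple if its arcs have unit capacity and belong to different players. Kalai and Zemel showed that in such a network, with arbitrary real profits on the arcs, every core allocation extends to an optimal dual solution of the arc-flow program. This theorem is proved here by writing down the missing dual variables as longest path values, after merging the source with the sink. The proof uses no integrality theorem, flow decomposition, complementary slackness or strong duality. The argument is also used to determine, for networks with one owner per arc and one arc per owner, the positive capacities for which the conclusion holds under every profit vector.

## INTRODUCTION

When the arcs of a network belong to different owners, the profit of an optimal flow has to be divided among them. Linear programming suggests paying each owner the shadow price of his capacity. Game theory suggests choosing a point of the core, that is, a division under which no group of owners would gain by operating alone. The first kind of division is always of the second kind (Owen [8], Kalai and Zemel [5]). In general, however, the core also contains divisions which no prices explain.

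Kalai and Zemel [5, Theorem 3] found that this cannot happen in a simple network, whatever the profits and costs on its arcs. Their proof describes the core by path inequalities, using unimodularity, and derives complementary slackness conditions. It then shows that an optimal flow remains optimal, with value zero, when a core allocation is subtracted from the profits. Finally, it applies the duality theorem to this second flow problem. The argument can be trimmed, but what remains still rests on decomposing flows and on the duality theorem.

Later work offers two other approaches. One treats packing programs with a zero-one matrix, for which a nonempty core is the set of optimal dual solutions (Samet and Zemel [10], Deng, Ibaraki and Nagamochi [1], and, for nonlinear objectives, Du et al. [2]). To reach the theorem in this way, one decomposes flows in order to rewrite the game as a packing of paths and cycles. One must then still produce prices for the nodes, since these do not appear in the packing dual.

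The other approach is the closest to ours. Potters, Reijnierse and Biswas [9] study the core of maximum flow games through potentials on the nodes; see also Lu, Xiao and Fang [7]. Following [9], Liu et al. [6, Lemma 8] take the payoffs as arc lengths and the distances from the source as potentials. They assume that every arc lies on a path from source to sink, and use a maximum family of disjoint paths to show that the sink gets the right potential. These papers allow public arcs, which we do not consider, but their objective is the amount of flow rather than an arbitrary profit.

In this paper we merge the source with the sink and let paths begin anywhere. There is then no condition to check at the sink, no connectivity to assume, and no restriction on the signs of the profits. Each cycle of the merged network is a coalition which can operate alone, and this yields the node prices at once. The ingredients are classical. The construction of potentials from extremal paths is the textbook proof of a theorem of Gallai [4] (see Schrijver [11, Section 8.2]), and passing from flows to circulations is a standard device. The idea of reading dual constraints off the core inequalities of small coalitions goes back to Shapley and Shubik [12]. Our contribution is the observation that these ingredients alone give the whole theorem.

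We proceed as follows. Section II defines the game and the dual program. Section III contains the proof, which relies on no outside result, and then recovers the minimum cut description of the core of the maximum flow game. Section IV examines unequal capacities. Two examples close the paper.

## II. Network Games and Their Duals

Let $G$ be a finite directed network with a source $s$, a sink $t\neq s$, and a nonempty set of arcs $N$. Nodes other than $s$ and $t$ are called *intermediate*. We allow loops, parallel arcs, directed cycles, and arcs entering $s$ or leaving $t$. Each arc $j$ earns a profit $c_j$, of either sign, per unit of flow. For $x\in R^N$ and $S\subseteq N$ we write $x(S)=\sum_{j\in S}x_j$.

Until Section IV the network is *simple*: all capacities are 1, and $N$ is also the set of players. The arc-flow program is

$$\max\ \sum_{j\in N}c_jf_j \tag{1}$$

subject to

$$0\le f_j\le 1\qquad\text{for } j\in N, \tag{2}$$

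$$\sum_{j\text{ into }i}f_j=\sum_{j\text{ out of }i}f_j\qquad\text{for every intermediate node } i. \tag{3}$$

A vector satisfying (2) and (3) is a *flow*. The value $V(S)$ of a coalition $S\subseteq N$ is the maximum of (1) over the flows which vanish outside $S$. The zero flow shows that $V(S)\ge0$. The core of the game is

$$\mathrm{CORE}(V)=\{x\in R^N:\ x(N)=V(N),\ \ x(S)\ge V(S)\text{ for all }S\subseteq N\}.$$

The dual of (1)–(3) has a variable $u_j$ for each arc and a free variable $w_i$ for each intermediate node. With the convention $w_s=w_t=0$, it reads

$$\min\ u(N) \tag{4}$$

subject to

$$u_j+w_b-w_a\ge c_j\qquad\text{for every arc } j \text{ from } a \text{ to } b, \tag{5}$$

$$u_j\ge0\qquad\text{for } j\in N. \tag{6}$$

These are the programs (9)–(12) and (13)–(15) of [5].

Let $G^*$ be obtained from $G$ by merging $s$ and $t$ into one node $r$ and keeping all the arcs. Paths and cycles are directed and repeat no node. A single node counts as a path with no arcs, and a loop counts as a cycle.

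## III. Simple Networks

**Theorem 1** (Kalai and Zemel [5, Theorem 3]). *Let $V$ be the game of a simple network with arbitrary real profits. For every $u\in\mathrm{CORE}(V)$ there is a $w$ such that $(u,w)$ is an optimal solution of (4)–(6).*

**Proof.** Put $e=c-u$. If $C$ is a cycle of $G^*$, one unit on each arc of $C$ is a flow. Hence $c(C)\le V(C)\le u(C)$, that is,

$$e(C)\le0. \tag{7}$$

For each node $i$ of $G^*$ let

$$p_i=\max\{e(P):\ P\text{ is a path of }G^*\text{ ending at }i\}.$$

Consider an arc $j$ from $a$ to $b$ in $G^*$, and append it to a path attaining $p_a$. If that path avoids $b$, the result is a path ending at $b$. Otherwise, the result is a path ending at $b$ followed by a cycle. In both cases, by (7),

$$p_a+c_j-u_j\le p_b .$$

So the numbers $w_i=p_i-p_r$ satisfy (5), and they vanish at the source and the sink. Also $u_j\ge V(\{j\})\ge0$, which is (6).

For optimality, let $(u',w')$ be any solution of (5) and (6), and let $f$ be a flow attaining $V(N)$. Multiply (5) by $f_j$ and sum over $j$. The terms in $w'$ cancel by (3), so

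$$u(N)=V(N)=\sum_j c_jf_j\le\sum_j u'_jf_j\le u'(N).\qquad\blacksquare$$

**Remark 1.** Gallai's theorem says that if a directed graph with arc weights $c$ has no cycle of positive weight, then some $w$ satisfies $w_b-w_a\ge c_j$ for every arc $j$ from $a$ to $b$. The middle paragraph above is its usual proof. Any proof of Theorem 1 establishes at least this much. Indeed, add an isolated source and sink to such a graph. Every flow is then a nonnegative combination of cycles, so $V$ is identically zero, and Theorem 1 with $u=0$ is Gallai's statement.

The maximum flow game is the case in which $c_j=1$ on arcs leaving $s$, $c_j=-1$ on arcs entering $s$, and $c_j=0$ on loops and all remaining arcs. A *cut* is the set of arcs leaving some set of nodes which contains $s$ but not $t$. For the next result only, we use the theorem of Ford and Fulkerson [3]: in this game, $V(S)$ is the minimum of $|K\cap S|$ over all cuts $K$.

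**Theorem 2** (Kalai and Zemel [5, Theorem 4]). *In the maximum flow game of a simple network, the extreme points of the core are exactly the incidence vectors of the cuts of minimum size.*

**Proof.** A minimum cut $K$ has $|K|=V(N)$ and $|K\cap S|\ge V(S)$ for every $S$, so its incidence vector is in the core.

For the other direction we use the familiar averaging over thresholds. Let $u\in\mathrm{CORE}(V)$ and take $w$ from Theorem 1. Put $\pi_s=1$ and $\pi_i=w_i$ for $i\ne s$, so that $\pi_t=0$. Then (5) and (6) say that $u_j\ge\max\{0,\pi_a-\pi_b\}$ for each arc $j$ from $a$ to $b$. For $0<\theta<1$, let $K_\theta$ be the cut leaving $\{i:\pi_i>\theta\}$. Let $x$ be the average of the incidence vector of $K_\theta$, with $\theta$ uniform on $(0,1)$.

Arc $j$ lies in $K_\theta$ exactly when $\pi_b\le\theta<\pi_a$, so $x\le u$. Every cut has at least $V(N)$ arcs, so

$$V(N)\le x(N)\le u(N)=V(N).$$

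It follows that $x=u$, and that each cut with positive weight in the average is minimum. The core is therefore the convex hull of the incidence vectors of the minimum cuts. Each of these is extreme, being a vertex of the unit cube. $\blacksquare$

## IV. Networks with Unequal Capacities

The construction of $w$ used the capacities only to ensure that a cycle can fill all of its arcs at once. We now show that this is exactly the property required.

Keep the arcs as the players, but replace (2) by $0\le f_j\le k_j$, where $k_j>0$. The dual now minimizes $\sum_j k_ju_j$ subject to (5) and (6). Call $x$ a *dual allocation* if $x_j=k_ju_j$ for all $j$, for some optimal dual solution $(u,w)$.

**Theorem 3.** *Fix a network with positive capacities whose players are its arcs. The following are equivalent.*

*(a) For every profit vector $c$, every core allocation is a dual allocation.*

*(b) On each cycle of $G^*$, all arcs have the same capacity.*

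**Proof.** Assume (b). Let $x$ be in the core and put $u_j=x_j/k_j\ge0$. A cycle $C$ with common capacity $k$ can carry $k$ units, so

$$k\,c(C)\le V(C)\le x(C)=k\,u(C).$$

This gives (7), and the construction in Theorem 1 supplies a $w$ satisfying (5). Summing (5) against an optimal flow as before shows that every feasible $(u',w')$ has $\sum_jk_ju'_j\ge V(N)=\sum_jk_ju_j$. Thus $x$ is a dual allocation.

Now suppose that a cycle $C$ of $G^*$ has least capacity $m$ and contains an arc $h$ with $k_h>m$. Let the profit be 1 on $h$, 0 on the rest of $C$, and $-1$ outside $C$. Any other cycle has an arc outside $C$, and so has profit at most 0.

Summing (3) over the intermediate nodes shows that a flow is also conserved at $r$. By the standard decomposition of circulations [11], it is a nonnegative combination of incidence vectors of cycles of $G^*$. If the flow vanishes outside $S$, the coefficient of $C$ is at most $m$, and is zero unless $C\subseteq S$. Since $C$ can carry $m$ units, $V(S)=m$ when $C\subseteq S$, and $V(S)=0$ otherwise.

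The allocation giving $m$ to $h$ and nothing to the others is therefore in the core. If it were a dual allocation, we would have $u(C)=m/k_h<1$. But summing (5) around $C$ gives $u(C)\ge c(C)=1$. Hence (a) fails. $\blacksquare$

## V. Examples

Both examples are simple networks on the nodes $s,y,z,t$. We write $sy$ for the arc from $s$ to $y$, and similarly for the others.

**Example 1.** Consider the following profits and allocation.

| arc | $sy$ | $sz$ | $yz$ | $yt$ | $zt$ |
|---|---|---|---|---|---|
| $c$ | 0 | −2 | 0 | −1 | 1 |
| $u$ | 0 | 0 | 1 | 0 | 0 |
| $e$ | 0 | −2 | −1 | −1 | 1 |

A coalition has value 1 if it contains $sy$, $yz$ and $zt$, and value 0 otherwise, so $u$ is in the core. In $G^*$ we find $p_r=1$, attained by the arc $zt$. Next, $p_y=1$, attained by $zt$ followed by $sy$, a path which passes through the merged node. Finally $p_z=0$, attained by the path with no arcs. The node prices are $w_y=0$ and $w_z=-1$. They satisfy (5), with equality on the three arcs which carry the optimal flow.

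**Example 2.** Paths from $s$ to $t$ cannot replace the cycles of $G^*$. Let $sy$, $sz$, $yt$ and $zt$ have profit 0, and let $yz$ and $zy$ have profit 1. Then $V(N)=2$. Let $x$ pay 1 to each of $sy$ and $sz$, and 0 to the other arcs. Every path from $s$ to $t$ receives at least its profit. Nevertheless $x$ is not in the core, because the coalition $\{yz,zy\}$ earns 2 by circulating flow. The path description of the core in [5, Proposition 1] thus needs additional inequalities when such cycles are profitable. The proof of Theorem 1 above covers these networks as well.

The example also explains why the game must be defined by the full program (1)–(3). Suppose coalitions could use only combinations of paths from $s$ to $t$. The grand coalition would still earn 2, along $s,y,z,t$ and $s,z,y,t$, and $x$ would belong to the core. Yet $x$ extends to no dual solution, since (5) forces $u_{yz}+u_{zy}\ge2$.
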